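\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\Ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Local Quantile Regression under Arbitrary Designs:\\
the Minimax Rate for Every Seminorm Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive quantile estimators are usually compared with the best member of a fixed
family of local fits. We determine what any estimator can achieve. The quantile
function is H\"older smooth, the design is an arbitrary set of points in any
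dimension, and the errors are independent with densities bounded away from zero near
the quantile. Iterating the classical modulus of continuity produces a convex set of
functions. We prove that the minimax risk for every seminorm loss is the radius of
this set, up to an arbitrarily small power of the sample size. One estimator, built
from local sign tests with pivotal critical values, attains all these rates at once.
At a single point, quantile regression has the rate of mean regression for all
designs if and only if the regressor is univariate or the smoothness is at most one.
On a regular grid, an average of the quantile function has the same minimax exponent
as one of its values.
\end{abstract}

\section{Introduction}

Since \citet{KB78}, conditional quantiles have been a standard way to describe a
response whose distribution changes with the regressors in an unspecified manner.
Only one quantile has to be modeled. The rest of the error distribution may be heavy
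tailed, and it may differ from one observation to the next. This paper asks how much
accuracy this freedom costs when the quantile function is only known to be smooth.

One strand of the literature suggests that it costs nothing. For regular designs,
local polynomial quantile estimators have the rates of mean regression, see
\citet{Ch91}. Adaptive procedures are given by \citet{BCZ08} and \citet{RRC09}, and
recent pointwise bounds by \citet{GC26}. Our starting point is \citet{SWH13}. They
work with a deterministic design and with unequally distributed errors whose
densities vary by a factor of at most $1\pm\delta$ near the quantile. They enlarge a
window for as long as the fit passes the tests of all smaller windows, and they show
that the result is comparable with an oracle choice from the same family of fits.
Their theory needs regularity of the design and is presented for a univariate
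regressor. It does not say how the oracle compares with estimators outside the
family.

For mean regression, a second strand answers this kind of question for every design.
With Gaussian errors, the minimax risk for a linear functional over a convex class is
a modulus of continuity up to constants; see \citet{DL91} and \citet{Do94}. Explicit
rates for degenerate designs are found in \citet{Ga05}. The general theory rests on
linear estimators, which are not available for quantiles. A third strand treats
linear functionals of a quantile function, for instance \citet{CDS97} and
\citet{BCCF19}. It assumes a regular design and a conditional density which is smooth
in the response.

We give the counterpart of the modulus theory for H\"older balls under the noise
condition of \citet{SWH13}. Let $\Sigma$ be such a ball. Start from $\omega^{(0)}=0$
and put
\begin{equation}\label{iter}
 \G_k=\Bigl\{g\in\Sigma:\ \sum_{i=1}^n\bigl(|g(X_i)|-\omega^{(k)}_i\bigr)_+^2\le1\Bigr\},
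 \qquad
 \omega^{(k+1)}_i=\sup_{g\in\G_k}|g(X_i)| .
\end{equation}
The set $\G_0$ gives Donoho's modulus. Our main theorem says that for every
$\epsilon>0$ there is a fixed number $J$ such that, for large $n$,
\[
 n^{-\epsilon}\sup_{g\in\G_J}\N(g)\ \le\
 \inf_{\widehat f}\ \sup\ \E\,\N(\widehat f-f)\ \le\
 n^{\epsilon}\sup_{g\in\G_J}\N(g)
\]
for \emph{every design} and \emph{every seminorm} $\N$. This covers values,
derivatives, integrals, and $L_p$ and Sobolev norms on any region. One estimator
attains all the upper bounds. It is thus a strong form of the plug-in property of
\citet{BR03}.

So testing from small windows to large ones, with suitable weights, gives the best
possible exponent for every loss. That exponent is often worse than the one for mean
regression. For instance, there are planar designs on which a twice differentiable
mean is estimable at a point at rate $n^{-2/15}$, while a quantile cannot be
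estimated at a polynomially faster rate than $n^{-1/15}$.

Several ingredients are known. Exact inference from residual signs appears in
\citet{DJ04} and \citet{CHJ09}. Choosing the smoothest function in a multiscale
confidence set follows \citet{DKM09}, and testing over nets goes back to Le Cam and
\citet{Bi83}. Priors with matching moments come from \citet{LNS99}; see also
\citet{CL11}. That a rough nuisance can destroy the root-$n$ rate was shown in another
model by \citet{RR97}. To our knowledge, the iteration \eqref{iter} and the matching
bounds are new. The main work is in the lower bound. It uses a hierarchy of priors in
which the coefficients of each level encode, and conceal, those of the levels above.

Section~\ref{Sproc} describes the model and the procedure. Section~\ref{Sappl}
evaluates the iteration for several designs. Section~\ref{Stheory} states the main
results. All proofs are in the Appendix.

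\section{Adaptive estimation procedure}\label{Sproc}

We first fix the model and the benchmark, and then construct the estimator.

\subsection{Quantile regression model}

Fix $\tau\in(0,1)$. We observe
\[
 Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $X_1,\dots,X_n\in[0,1]^d$ are deterministic. Nothing else is assumed about the
design. We write $g_i=g(X_i)$, and $\|\cdot\|$ is the Euclidean norm of a vector
indexed by $i$. Distances in $\R^d$ are taken in the maximum norm.

For $s>0$ and $m=\lceil s\rceil-1$, the H\"older norm of $g:\R^d\to\R$ is
\[
 \|g\|_s=\max\Bigl\{\max_{|\alpha|\le m}\|\partial^\alpha g\|_\infty,\
 \max_{|\alpha|=m}\sup_{x\ne y}
 \frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{s-m}}\Bigr\}.
\]
The quantile function $f$ belongs to $\Sigma=\Sigma_s=\{g:\|g\|_s\le1\}$. Any other
radius reduces to this one by rescaling the response. We use three conditions on the
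errors.
\begin{itemize}
\item[A.1] The $\varepsilon_i$ are independent, and
 $\P(\varepsilon_i<0)=\P(\varepsilon_i\le0)=\tau$.
\item[A.2] For constants $\ell_0,\rho>0$ and all $0\le u\le\rho$,
 \[
 \P(\varepsilon_i<u)\ge\tau+\ell_0u,\qquad \P(\varepsilon_i<-u)\le\tau-\ell_0u .
 \]
\item[A.3] On $[-\rho,\rho]$, each $\varepsilon_i$ has a density $\ell_i$ with
 $|\ell_i(u)/\ell-1|\le\delta$. Here $\delta\in(0,1)$ and $\ell,\rho>0$ are constants
 with $4\ell\rho\le\min(\tau,1-\tau)$.
\end{itemize}
Condition A.3 is the density condition of \citet{SWH13}, with a common level $\ell$.
It implies A.2 with $\ell_0=(1-\delta)\ell$. The upper bound needs only A.1 and A.2,
and the lower bound holds already under A.1 and A.3. The results therefore apply to
every class of errors between these two.

A \emph{loss} is a seminorm $\N$ on $\{g:\|g\|_s<\infty\}$ which is bounded on
$\Sigma$. The minimax risk is
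\[
 R_n(\N)=\inf_{\widehat f}\ \sup\ \E\,\N(\widehat f-f),
\]
where the supremum is over $f\in\Sigma$ and over all error laws satisfying A.1 and
A.3.

\subsection{The iterated modulus}

For a vector of tolerances $a\in[0,\infty)^n$, let
\[
 \G(a)=\bigl\{g\in\Sigma:\ \|(|g|-a)_+\|\le1\bigr\}.
\]
This set is convex and symmetric. In the notation of \eqref{iter},
$\G_k=\G(\omega^{(k)})$. Define
\[
 \Omega_k(\N)=\sup_{g\in\G_k}\N(g),
\]
and write $\Omega_k(x)$ when $\N(g)=|g(x)|$. By induction, $\omega^{(k)}$, $\G_k$ and
$\Omega_k$ are nondecreasing in $k$. Also $n^{-1/2}\Sigma\subset\G(a)$ for every $a$.

If $\N=|T|$ for a linear functional $T$, then $\Omega_0(\N)$ is, up to absolute
constants, the minimax risk in mean regression with standard normal errors
\citep{Do94}. The further iterations have the following meaning. The expected sign of
a residual is a nonlinear function of the fitting error. If $f(X_i)$ is known only to
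within $\omega_i^{(k)}$, this nonlinearity can create a bias of the same order, and
such biases need not cancel in an average. They increase the uncertainty at other
design points, which in turn creates new biases.

\subsection{Local tests and selection}\label{Stests}

Fix a finite set $S$ of candidate smoothness indices and an integer $J\ge0$. Let
$L\ge2$ be such that $\Sigma_{s'}-\Sigma_s\subset L\Sigma_s$ whenever $s\le s'$ belong
to $S$. The following construction is carried out for each $s\in S$. It uses the
design but not the responses.

Put
\[
 K=\bigl\lceil n^{1/\{2s(J+1)\}}\bigr\rceil,\qquad h_j=K^{j-J}\quad(-1\le j\le J),
 \qquad \zz=K^{d/2}\log n,\qquad \sigma=\zz\log n .
\]
Thus $h_{-1}^s\le n^{-1/2}$ and $h_J=1$. Let $\Q_j$ be the partition of $[0,1]^d$ into
cubes of side $h_j$. For a cube $Q$, let $3Q$ be the closed concentric cube with three
times its side. Set $A=2LC_1+2^{d+1}+4$, where $C_1=C_1(d,s)$ is the constant of
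Lemma~\ref{Lholder}. Define the tolerances
\[
 u^{(0)}_i=n^{-1/2},\qquad u^{(j)}_i=A^j\sigma\,\omega^{(j)}_i\quad(1\le j\le J),
\]
and the sets $\CC_{-1}=L\Sigma$ and
\[
 \CC_j=\Bigl\{g\in L\Sigma:\ \sum_{X_i\in Q}\bigl(|g_i|-2u_i^{(j)}\bigr)_+^2\le\sigma^2
 \ \text{ for all }Q\in\Q_j\Bigr\},\qquad 0\le j\le J.
\]
The set $\CC_j$ will contain every fitting error that survives the tests up to
bandwidth $h_j$.

For $0\le j\le J$ and $Q\in\Q_j$, choose a maximal subset $\Gamma_Q\subset\CC_{j-1}$
whose elements are more than $h_{j-1}^s$ apart in the uniform norm on $3Q$. Each
$\gamma\in\Gamma_Q$ defines the localizing weights
\begin{equation}\label{weights}
 w_i=\operatorname{sign}(\gamma_i)\,\bigl(|\gamma_i|-u_i^{(j)}\bigr)_+\,\Ind(X_i\in Q).
\end{equation}
Let $\psi(u)=\tau-\Ind(u<0)$ be the score of the check loss. The procedure is as
follows.
\begin{itemize}
\item A function $f'$ is \emph{accepted} if
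 \begin{equation}\label{test}
 \sum_{i=1}^n w_i\,\psi\{Y_i-f'(X_i)\}\ \ge\ -\zz\,\|w\|
 \end{equation}
 for every $s\in S$ and all weights \eqref{weights} constructed for this $s$.
\item Let $\widehat s$ be the largest $s\in S$ for which $\Sigma_s$ contains an
 accepted function.
\item Let $\widehat f$ be an accepted function in $\Sigma_{\widehat s}$. If there is no
 such index $\widehat s$, put $\widehat f=0$.
\end{itemize}
To make the choice measurable, we search each $\Sigma_s$ along a fixed sequence whose
vectors of design values are dense in those of $\Sigma_s$. Almost surely no
$\varepsilon_i$ is zero. Hence, if the true $f\in\Sigma_s$ is accepted, so is a member
of this sequence.

\subsection{Propagation}

The tests should rarely reject the truth. Since the variables $\psi(\varepsilon_i)$
have a known distribution, this can be guaranteed without any model for the errors.

\begin{lemma}\label{Lprop}
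Under A.1, the probability that $f$ is accepted depends neither on $f$ nor on the
error laws. It is at least $1-1/(2n)$ for $n\ge n_0(d,S,J)$.
\end{lemma}

We add three remarks.
\begin{enumerate}
\item The accepted elements of $\Sigma_s$ form a confidence set for $f\in\Sigma_s$
 under A.1 alone.
\item The procedure does not use the loss or the constants in A.2 and A.3.
\item The logarithm of the number of tests can be a small power of $n$. The procedure
 identifies the attainable accuracy, and we do not claim that it is fast to compute.
\end{enumerate}

\section{Applications}\label{Sappl}

By Theorem~\ref{Tmain} below, a minimax problem is solved, up to an arbitrarily small
power of $n$, once $\Omega_k$ is known for all fixed $k$. In this section $n$ is large,
and the constants $c,C>0$ depend only on $d$, $s$ and $k$.

\subsection{Regular design}

\begin{proposition}\label{Pgrid}
Let the design be the regular grid of $n$ points in $[0,1]^d$. Put $a_n=n^{-s/(2s+d)}$
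and $\mathcal H=\{g\in\Sigma:\ |g|\le a_n\text{ on }[0,1]^d\}$. Then
$c\mathcal H\subset\G_k\subset C\mathcal H$ for every $k\ge1$.
\end{proposition}

On a grid, the sample is therefore worth as much as knowing $f$ up to an arbitrary
error of uniform size $a_n$. For values and for $L_p$ norms this gives the usual rate.

Now let $v\ne0$ be a smooth function with compact support in $(0,1)^d$. The largest
value of $\int gv$ on $\mathcal H$ is also of order $a_n$, as one sees by taking $g$
proportional to $a_nv$. So the minimax risk for $\int fv$ is $n^{-s/(2s+d)+o(1)}$,
however large $s$ is. Integration by parts gives the same rate for a weighted average
derivative. The root-$n$ rate obtained by \citet{CDS97} under smoothness of the
conditional density is thus unattainable under A.3.

\subsection{Estimation at a point}

\begin{proposition}\label{Ppoint}
(i) If $d=1$ or $s\le1$, then $\Omega_k(x)\le C\sqrt{\log n}\;\Omega_0(x)$ for every
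design and every $x$.

(ii) Let $d\ge2$ and $s>1$. Put $\beta=\min(s,2)$ and
$\Delta=n^{-1/\{(2s+1)(2\beta-1)\}}$. For even $n$, there are a design and a point
$x\in[0,1]^d$ such that
\[
 \Omega_0(x)\le C\Delta^\beta,\qquad \Omega_1(x)\ge c\Delta .
\]
\end{proposition}

Hence pointwise quantile estimation has the exponent of Gaussian regression for all
designs exactly when $d=1$ or $s\le1$. The design in (ii) lies on two close parallel
lines. In mean regression, the slope across the lines is found by averaging
differences between them. For quantiles this average is biased. The case $s=2$ gives
the two rates quoted in the Introduction.

\subsection{A design which needs a second iteration}

One might hope that the first correction $\Omega_1$ is always the answer. A third line
shows that it is not.

\begin{proposition}\label{Pthree}
Let $d=s=2$. For even $n$, there are a design of size $n+o(n)$ and a linear functional
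$T$ such that $\Omega_1(|T|)\le Cn^{-2/15}$ and $\Omega_2(|T|)\ge cn^{-1/9}$.
\end{proposition}

\section{Finite Sample Theory}\label{Stheory}

In this section, $C$ and $n_0$ depend only on $d,s,S,J,\tau,\epsilon$ and the
constants in A.2 and A.3. They do not depend on the design or on the loss.

\subsection{``Oracle'' property}

The first result places the whole error function in a multiple of $\G_J$.

\begin{theorem}\label{Tupper}
Assume A.1 and A.2, and let $f\in\Sigma_s$ with $s\in S$. For $n\ge n_0$, with
probability at least $1-1/n$,
\[
 \widehat f-f\ \in\ C\,n^{d/\{4s(J+1)\}}(\log n)^2\;\G_J .
\]
On this event, simultaneously for all losses,
\[
 \N(\widehat f-f)\le C\,n^{d/\{4s(J+1)\}}(\log n)^2\;\Omega_J(\N).
\]
If $S=\{s\}$, the same bound holds for $\E\,\N(\widehat f-f)$.
\end{theorem}

\subsection{Minimax optimality}

The second result says that each iteration in \eqref{iter} reflects a real loss of
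information.

\begin{theorem}\label{Tlower}
Let $J\ge0$ and $\epsilon>0$. For $n\ge n_0$, every design and every loss,
\[
 R_n(\N)\ge n^{-\epsilon}\,\Omega_J(\N).
\]
\end{theorem}

The constant $\delta$ in A.3 may be arbitrarily small. In fact, the error densities in
the proof converge to $\ell$ uniformly on $[-\rho,\rho]$. They oscillate on the scale
on which $f(X_i)$ is uncertain, so the theorem says nothing about classes with a
uniform bound on the derivative of the density.

Together, the two theorems give the main result.

\begin{theorem}\label{Tmain}
Let $\epsilon>0$, and let $J\ge0$ be an integer with $J+1>d/(4s\epsilon)$. For
$n\ge n_0$, every design and every loss,
\[
 n^{-\epsilon}\,\Omega_J(\N)\ \le\ R_n(\N)\ \le\ n^{\epsilon}\,\Omega_J(\N).
\]
\end{theorem}

This determines the minimax exponent along every sequence of designs and losses.
Logarithmic factors are not determined.

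\section{Appendix}

Constants $c,C$ may change from line to line. They never depend on $n$, on the design
or on the loss, and neither does the meaning of ``large $n$''.

Fix a smooth function $\phi:\R^d\to[0,1]$ which equals one on $[-1/2,1/2]^d$ and has
support in $(-1,1)^d$. Put $\phi_{x,r}(y)=\phi\{(y-x)/r\}$ and
$B(x,r)=\{y:|y-x|\le r\}$. We need three standard facts.

\begin{lemma}\label{Lholder}
Let $0<r\le1$, $K\ge1$ and $L\ge1$.
\begin{enumerate}
\item[(a)] If $\|g\|_s\le L$ and $|g|\le Lr^s$ on $B(x,r)$, then
 $\|\phi_{x,r}g\|_s\le C_1L$, where $C_1=C_1(d,s)\ge1$.
\item[(b)] Consider a subset of $L\Sigma$ whose elements are more than $(r/K)^s$ apart
 in the uniform norm on a cube of side $3r$. The logarithm of its cardinality is at
 most $C\{K^d+\log(1/r)\}$. It is at most $CK^d$ if the elements are bounded by $r^s$.
 Here $C=C(d,s,L)$.
\item[(c)] A finite sum of elements of $\Sigma$ with disjoint supports lies in
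 $2\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $[-1,1]^d$, the function $G(u)=g(x+ru)/(Lr^s)$ is bounded by one, and its
derivatives of order $m$ have H\"older constant at most one. By Taylor's formula and
the equivalence of norms on polynomials, all its derivatives up to order $m$ are
bounded by $C$. Apply Leibniz's rule to $\phi G$ and scale back.

(b) The unit H\"older ball on a fixed cube has uniform $t$-entropy at most
$Ct^{-d/s}$ \citep[Theorem~2.7.1]{VW96}. Rescaling as in (a) gives the second claim.
For the first, subtract the Taylor polynomial at the center of the cube. The remainder
is bounded by $Cr^s$, and discretizing the polynomial adds $C\log(2K/r)$ to the
entropy.

(c) At most one summand contributes at any point, and at most two at any pair of
points.
\end{proof}

\subsection{Propagation and stability}

\begin{proof}[Proof of Lemma~\ref{Lprop}]
For $f'=f$, the tests involve only the variables $\psi(\varepsilon_i)$. These are
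i.i.d., centered, and take the values $\tau$ and $\tau-1$. By Hoeffding's inequality,
one test fails with probability at most $e^{-2\zz^2}$. By Lemma~\ref{Lholder}(b), the
number of tests for a given $s$ is at most $\exp\{C(K^d+\log n)\}$. Since
$\zz^2=K^d\log^2n$, a union bound proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tupper}]
Consider the weights constructed for the true index $s$. They are deterministic and
satisfy $|w_i|\le L$. With $\kappa=\ell_0\min(1,\rho/L)$, condition A.2 gives
\[
 \E\,w_i\psi(\varepsilon_i-w_i)=w_i\{\tau-\P(\varepsilon_i<w_i)\}\le-\kappa w_i^2 .
\]
Use Lemma~\ref{Lprop} and the same union bound once more. With probability at least
$1-1/n$, the function $f$ is accepted and all these weights satisfy
\begin{equation}\label{power}
 \sum_i w_i\psi(\varepsilon_i-w_i)\le-\kappa\|w\|^2+\zz\|w\| .
\end{equation}
We work on this event. Then $\widehat s\ge s$, so $g=\widehat f-f$ belongs to
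$L\Sigma=\CC_{-1}$. We show that $g\in\CC_{j-1}$ implies $g\in\CC_j$.

Fix $Q\in\Q_j$. Choose $\gamma\in\Gamma_Q$ with $|g-\gamma|\le h_{j-1}^s$ on $3Q$. The
key point is that this gives a second bound at the design points:
\begin{equation}\label{close}
 |g_i-\gamma_i|\le u_i^{(j)}\qquad\text{for }X_i\in Q .
\end{equation}
For $j=0$ it holds because $h_{-1}^s\le n^{-1/2}$. For $j\ge1$, fix $X_i\in Q$ and put
$b=\phi_{X_i,h_{j-1}}(g-\gamma)$. Lemma~\ref{Lholder}(a) gives $\|b\|_s\le2LC_1$. The
support of $b$ meets at most $4^d$ cubes of $\Q_{j-1}$. Since $|b|\le|g|+|\gamma|$ and
$g,\gamma\in\CC_{j-1}$,
\[
 \bigl\|(|b|-4u^{(j-1)})_+\bigr\|\le2^{d+1}\sigma .
\]
By the choice of $A$, these bounds give $b\in A^j\sigma\,\G_{j-1}$; for $j=1$ we use
$\|u^{(0)}\|=1$. Hence $|b_i|\le A^j\sigma\omega_i^{(j)}$, which is \eqref{close}.

Let $w$ be the weights defined by $Q$ and $\gamma$. By \eqref{close}, we have
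$g_i\ge w_i$ when $w_i>0$, and $g_i\le w_i$ when $w_i<0$. The function $\psi$ is
nondecreasing and $\widehat f$ is accepted. So \eqref{test} and \eqref{power} give
\[
 -\zz\|w\|\le\sum_iw_i\psi(\varepsilon_i-g_i)\le\sum_iw_i\psi(\varepsilon_i-w_i)
 \le-\kappa\|w\|^2+\zz\|w\| .
\]
Thus $\|w\|\le2\zz/\kappa\le\sigma$ for large $n$. Again by \eqref{close},
$(|g_i|-2u^{(j)}_i)_+\le|w_i|$ for $X_i\in Q$. This proves $g\in\CC_j$.

The partition $\Q_J$ consists of one cube, so $g\in\CC_J\subset A^{J+1}\sigma\,\G_J$.
This is the first assertion, and the second follows from it. If $S=\{s\}$, then always
$\widehat f-f\in2\Sigma\subset2\sqrt n\,\G_J$. The exceptional event therefore adds at
most $2n^{-1/2}\Omega_J(\N)$ to the risk.
\end{proof}

\subsection{Layers of bumps}

The function which attains $\omega^{(k+1)}_i$ depends on $i$. For the lower bound we
need to nearly attain all $n$ suprema by functions with bounded overlap.

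A \emph{layer} is a finite family of functions $b$, called \emph{bumps}, together with
closed cubes $S_b$ containing their supports. The cubes of one layer are parallel to
the axes, pairwise disjoint, and have a common side length of at most $3$.

\begin{lemma}\label{Llayers}
For every $\eta\in(0,1]$ there is $M=M(d,s,\eta)$ such that the following holds for
large $n$. For every design and every $a\in[0,\infty)^n$, there are $M$ layers, each
with at most $n^{d/s}$ bumps, such that all bumps belong to $\G(a)$ and
\[
 \sup_{g\in\G(a)}|g_i|\le n^\eta\max_b|b_i|,\qquad i=1,\dots,n .
\]
\end{lemma}

\begin{proof}
We first construct bumps on $O(\log n)$ scales, and then merge them.

Let $K_0\ge2$ be an integer, to be fixed below. Put $r_j=K_0^{-j}$, and let $j_*$ be
the smallest $j$ with $r_j^s\le1/n$. Let
\[
 \mathcal H_j=\{g\in\G(a):\|g\|_\infty\le r_j^s\},
\]
so that $\mathcal H_0=\G(a)$. For $j<j_*$, partition $[0,1]^d$ into cubes $Q$ of side
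$r_j$ with centers $x_Q$. Put $\phi_Q=\phi_{x_Q,r_j}$, which equals one on $Q$. By
Lemma~\ref{Lholder}(a) and $0\le\phi_Q\le1$,
\begin{equation}\label{cut}
 \phi_Q\,g/C_1\in\G(a)\qquad\text{for }g\in\mathcal H_j .
\end{equation}
By Lemma~\ref{Lholder}(b), $\mathcal H_j$ contains an $r_{j+1}^s$-net for the uniform
norm on $3Q$ with at most $M_0=\exp(CK_0^d)$ elements $\gamma$. Call the functions
$\phi_Q\gamma/C_1$ \emph{elementary}. Let $\beta_i$ be the largest absolute value at
$X_i$ of an elementary function, over all $j$ and $Q$.

Fix $i$ and put $\alpha_j=\sup_{g\in\mathcal H_j}|g_i|$. Let $g\in\mathcal H_j$, let $Q$
contain $X_i$, and let $\gamma$ be a nearest element of the net. By \eqref{cut} and
convexity, $\phi_Q(g-\gamma)/(2C_1)$ lies in $\G(a)$. It is bounded by $r_{j+1}^s$, so
it lies in $\mathcal H_{j+1}$. Therefore $\alpha_j\le C_1\beta_i+2C_1\alpha_{j+1}$, and
\[
 \alpha_0\le(2C_1)^{j_*}(\beta_i+1/n).
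\]
The constant $C_1$ does not depend on $K_0$. We can thus fix $K_0=K_0(d,s,\eta)$ such
that $(2C_1)^{j_*}\le n^{\eta/4}/2$ for large $n$. Since $\alpha_0\ge n^{-1/2}$, we get
\begin{equation}\label{elem}
 \sup_{g\in\G(a)}|g_i|\le n^{\eta/4}\beta_i .
\end{equation}

Now put $K_1=\lceil n^{\eta/(4d)}\rceil$. Given an elementary function with a cube $Q$
of side $r_j$, let $k\ge0$ satisfy $K_1^{-k-1}<r_j\le K_1^{-k}$. Assign the function to
the cube $U$ containing $x_Q$ in the partition of $[0,1]^d$ into cubes of side
$K_1^{-k}$. Its support lies in $3U$. Since $r_j>n^{-1/s}$, we have $k\le4d/(s\eta)$, and
each of these partitions has at most $n^{d/s}$ cubes. The number of elementary
functions $e$ assigned to one cube $U$ is at most
\[
 M_1=M_0\,j_*\,(K_1+1)^d\le Cn^{\eta/4}\log n .
\]
Take independent $\xi_e$, uniform on $[-1,1]$, and put
\[
 b_U=M_1^{-1}\sum_{e\text{ assigned to }U}\xi_e\,e .
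\]
By convexity and symmetry, $b_U\in\G(a)$.

For each $i$, choose $e$ with $|e_i|=\beta_i$, and let $U$ be its cube. Conditioning on
the other coefficients gives
\[
 \P\bigl\{|b_U(X_i)|<n^{-\eta/4}\beta_i/M_1\bigr\}\le n^{-\eta/4}.
\]
Repeat the random construction $\lfloor4/\eta\rfloor+1$ times independently. By a union
bound, there is an outcome in which every $i$ avoids this event at least once. With
\eqref{elem}, this gives the required inequality with the factor
$n^{\eta/2}M_1\le n^\eta$.

Finally, for each repetition and each $k$, split the cubes $U$ into $4^d$ classes
within which the cubes $3U$ are disjoint. These classes, some possibly empty, are the
layers.
\end{proof}

\subsection{A straightening lemma}

The next lemma turns a slightly nonlinear additive function into a linear one. It does
so by changing the scale of the values, with a slope close to one.

\begin{lemma}\label{Lstraight}
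Let $V_1,\dots,V_M$ be disjoint finite subsets of $\R$, each with at least two points.
Suppose that the elements of their union are algebraically independent over
$\mathbb Q$. Then there are $\theta_0,C>0$ with the following property. Let
$a\in\R^M$, let $e_l:V_l\to[-\theta,\theta]$ with $\theta\le\theta_0$, and put
\[
 F(t)=\sum_{l=1}^Ma_l\{t_l+e_l(t_l)\},\qquad t\in V=V_1\times\dots\times V_M .
\]
Then there are $c\in\R^M$ with $|c_l|\le2|a_l|$, and a piecewise linear function
$W:\R\to\R$ with Lipschitz constant at most $C\theta$ and
$\|W\|_\infty\le C\max_l|a_l|$, such that
\[
 F(t)+W\{F(t)\}=\sum_{l=1}^Mc_lt_l\qquad\text{for all }t\in V .
\]
\end{lemma}

\begin{proof}
Write $\widetilde t_l=t_l+e_l(t_l)$. For a pair $\pi=(t,t')\in V^2$, put $v_\pi=t-t'$ and
$\widetilde v_\pi=\widetilde t-\widetilde t'$. The vectors $v_\pi$ span $\R^M$.

A minor of the matrix with rows $v_\pi$ is an integer polynomial in the elements of
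$\bigcup_lV_l$. The corresponding minor for the $\widetilde v_\pi$ is the same polynomial
at the perturbed elements. If the first minor is zero, the polynomial vanishes
identically by algebraic independence. If it is not zero, it stays away from zero for
small $\theta_0$. Hence a family of vectors $v_\pi$ is linearly independent if and only
if the corresponding family $\widetilde v_\pi$ is.

List the pairs in nondecreasing order of $|a^\top\widetilde v_\pi|$. Keep a pair if its
vector is independent of those already kept. This yields pairs $\pi_1,\dots,\pi_M$
which index a basis in both families. Define $c$ by
\[
 c^\top v_{\pi_j}=a^\top\widetilde v_{\pi_j},\qquad j=1,\dots,M .
\]
For any $\pi$, write $v_\pi=\sum_j\alpha_jv_{\pi_j}$ and
$\widetilde v_\pi=\sum_j\widetilde\alpha_j\widetilde v_{\pi_j}$. Both sums involve only
pairs $\pi_j$ listed no later than $\pi$. There are finitely many possible bases, so
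Cramer's rule gives $|\alpha_j-\widetilde\alpha_j|\le C\theta$. It follows that
\begin{equation}\label{lip}
 |c^\top v_\pi-a^\top\widetilde v_\pi|
 \le\sum_j|\alpha_j-\widetilde\alpha_j|\,|a^\top\widetilde v_{\pi_j}|
 \le C\theta\,|a^\top\widetilde v_\pi| .
\end{equation}
Applied to a pair which differs only in coordinate $l$, this gives $|c_l|\le2|a_l|$ for
small $\theta_0$.

Since $a^\top\widetilde v_\pi=F(t)-F(t')$, inequality \eqref{lip} says that
$c^\top t-F(t)$ is a well defined $C\theta$-Lipschitz function of $F(t)$. Extend it from
the finite set $F(V)$ by linear interpolation, and by constants outside the range.
\end{proof}

\subsection{Proof of Theorem~\ref{Tlower}}

We may assume $\epsilon\le1$ and $\Omega:=\Omega_J(\N)>0$. Put
\[
 \eta=\frac{\epsilon}{2(J+1)^2},\qquad \lambda=n^{-(J+1)\eta},\qquad
 \Lambda=(2n^\eta)^J,\qquad D=\Bigl\lceil\frac d{s\eta}\Bigr\rceil+J(J+1).
\]
Note that $\lambda\Lambda=2^Jn^{-\eta}$. Choose $g\in\G_J$ with $\N(g)\ge\Omega/2$. We
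construct two priors whose means differ by a multiple of $g$, and under which the data
have almost the same law.

\paragraph{Step 1: the hierarchy.}
For $k=0,\dots,J-1$, apply Lemma~\ref{Llayers} with $a=\omega^{(k)}$. The resulting
bumps have \emph{level} $k$. Add $g$ as the only bump of level $J$, in a layer of its
own, with $S_g=[-1,2]^d$. This cube need not contain the support of $g$, but it
contains the design. There are now $M_*=JM+1$ layers. Write $k(b)$ for the level of
$b$. Then
\begin{equation}\label{levels}
 b\in\G_{k(b)},\qquad
 \omega_i^{(k)}\le n^\eta\max_{k(b)=k-1}|b_i|\quad(1\le k\le J).
\end{equation}

Let $\mathcal U(b)$ be the set of bumps whose cubes meet $S_b$ and are at least as large
as $S_b$. It includes $b$. Each such cube contains a vertex of $S_b$, so
$|\mathcal U(b)|\le2^dM_*$. Write $b'\prec b$ if $k(b')<k(b)$ and $b\in\mathcal U(b')$.

For coefficients $t_b\in[-1,1]$, put
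\[
 \bar b=\lambda^{k(b)+1}b,\qquad f_t=\sum_bt_b\bar b .
\]
The sum of $t_bb$ over one layer of level $k<J$ lies in $2\Sigma$ by
Lemma~\ref{Lholder}(c). At $X_i$ it is bounded by $\omega_i^{(k+1)}\le\omega_i^{(J)}$.
So it lies in $2\G_J$, and
\begin{equation}\label{range}
 f_t\in2M_*\lambda\,\G_J .
\end{equation}
In particular, $f_t\in\Sigma$ and $\|f_t\|_\infty\le\rho$ for large $n$.

\paragraph{Step 2: hidden and visible values.}
Suppose $b_i\ne0$. We say that $b$ is \emph{hidden at $i$} if $|b_i|\le\Lambda|b'_i|$ for
some $b'\prec b$. Otherwise $b$ is \emph{visible at $i$}. We claim that, for every bump
$b$,
\begin{equation}\label{energy}
 \sum_{i:\ b\text{ visible at }i}b_i^2\le C\Lambda^2 .
\end{equation}

Put $v_i(b)=(|b_i|-\omega_i^{(k(b))})_+$, so that $\|v(b)\|\le1$. If $|b_i|>2v_i(b)$,
then $k(b)\ge1$ and $|b_i|\le2\omega_i^{(k(b))}$. By \eqref{levels}, there is then a
bump $b''$ of level $k(b)-1$ with $|b_i|\le2n^\eta|b''_i|$. Repeat this argument with
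$b''$. After at most $J$ steps we reach a bump $b'$ with
\[
 |b_i|\le\Lambda|b'_i|\le2\Lambda\,v_i(b'),
\]
where either $b'=b$ or $k(b')<k(b)$. Both cubes contain $X_i$.

If $b$ is visible at $i$, then $b'\prec b$ is impossible. So either $b'=b$, or $S_{b'}$
is larger than $S_b$. In both cases $b'\in\mathcal U(b)$. The sum in \eqref{energy} is
therefore at most $4\Lambda^2\sum_{b'\in\mathcal U(b)}\|v(b')\|^2\le C\Lambda^2$.

\paragraph{Step 3: the priors.}
Every sufficiently dense finite subset of $[-1,1]$ carries a probability measure with
the same first $D$ moments as the uniform law. Indeed, otherwise separation of convex
sets gives polynomials of degree at most $D$, with uniform norm one and integral zero,
which are positive on denser and denser sets. A limit of these polynomials is
nonnegative, nonzero and has integral zero, which is impossible. We call such a finite
set, together with its measure, a \emph{block}.

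We give each layer a finite set of nodes, going down from level $J$. The layer of $g$
has two nodes, $t^-\in[-1,-1/2]$ and $t^+\in[1/2,1]$. Suppose that all layers above
level $k$ have at most $q$ nodes. Then each layer of level $k$ receives the union of
$q^{2^dM_*}$ disjoint blocks. Algebraically independent tuples are dense, so we can take
all nodes of all layers distinct and algebraically independent. These choices depend
only on $d,s,J,\eta$.

A bump $b'$ satisfies $b'\prec b$ for at most $2^dM_*$ bumps $b$. We can therefore assign
a different block of its layer to each possible vector of nodes
$(t_b:\ b'\prec b)$. Fix such an assignment for every $b'\ne g$.

The priors $\Pi^\pm$ are defined as follows. Set $t_g=t^\pm$. For $k=J-1,\dots,0$, given
the coefficients of the higher levels, draw those of level $k$ independently, each from
the measure of its assigned block. Let $\mathcal T$ be the finite union of the supports
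of the two priors. By construction:
\begin{itemize}
\item $t_b$ has mean zero under both priors, for every $b\ne g$;
\item if $b'\prec b$, then $t_b$ is a function of $t_{b'}$ on $\mathcal T$.
\end{itemize}

\paragraph{Step 4: the error laws.}
Fix $i$. If $b$ is hidden at $i$, choose $b'\prec b$ as in Step 2. Then
\[
 |\bar b_i|\le\lambda\Lambda|\bar b'_i|=2^Jn^{-\eta}|\bar b'_i| .
\]
If $b'$ is also hidden at $i$, continue. The level decreases at each step, so we arrive
at a bump $b^\circ$ which is visible at $i$. For large $n$ we have
$|\bar b_i|\le2^Jn^{-\eta}|\bar b^\circ_i|$, and $t_b$ is a function of $t_{b^\circ}$ on
$\mathcal T$.

At most one bump of each layer is nonzero at $X_i$. Grouping every hidden bump with its
$b^\circ$, we obtain
\[
 f_t(X_i)=\sum_{b\text{ visible at }i}\bar b_i\,\{t_b+e_{b,i}(t_b)\},
 \qquad t\in\mathcal T,
\]
with functions satisfying $|e_{b,i}|\le Cn^{-\eta}$. Set them to zero at unused nodes.

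Apply Lemma~\ref{Lstraight} with one coordinate for each layer. A layer without a bump
visible at $i$ has coefficient zero. We get numbers $c_{b,i}$ and a function $W_i$ such
that
\begin{equation}\label{linear}
 f_t(X_i)+W_i\{f_t(X_i)\}=\mu_i(t):=\sum_bc_{b,i}\,t_b,\qquad t\in\mathcal T .
\end{equation}
Here $|c_{b,i}|\le2|\bar b_i|$, and $c_{b,i}=0$ unless $b$ is visible at $i$. Moreover,
$\|W_i\|_\infty\le C\lambda$, and $W_i$ has Lipschitz constant at most
$Cn^{-\eta}\le\delta$. By \eqref{energy}, the vectors $c_b=(c_{b,i})_{i\le n}$ satisfy
\begin{equation}\label{cb}
 \|c_b\|\le C\lambda^{k(b)+1}\Lambda\le C\lambda^{k(b)}n^{-\eta}.
\end{equation}

The linear form $\mu_i(t)$ is defined for all $t$ with entries in $[-1,1]$, and
$|\mu_i(t)|\le C\lambda$. For every such $t$, let $P_t$ be the law under which the $Y_i$
are independent with
\begin{equation}\label{cdf}
 P_t(Y_i\le y)=\tau+\ell\{y+W_i(y)-\mu_i(t)\},\qquad |y|\le2\rho .
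\end{equation}
The remaining mass on each side is spread uniformly over the unit interval adjacent to
$[-2\rho,2\rho]$. Since $4\ell\rho\le\min(\tau,1-\tau)$, both masses are at least
$\min(\tau,1-\tau)/4$ for large $n$.

For $t\in\mathcal T$, identity \eqref{linear} shows that \eqref{cdf} equals $\tau$ at
$y=f_t(X_i)$. The density on $[-2\rho,2\rho]$ is $\ell(1+W_i')$, and
$|f_t(X_i)|\le\rho$. Hence $P_t$ belongs to our model, with quantile function $f_t$ and
errors satisfying A.1 and A.3.

\paragraph{Step 5: the two mixtures are close.}
Let $P^\pm=\int P_t\,d\Pi^\pm(t)$, and let $\|\cdot\|_1$ be the $L_1$ distance between
densities. We show that
\begin{equation}\label{tv}
 \|P^+-P^-\|_1\le C\lambda^Jn^{-\eta}.
\end{equation}

Fix a bump $b$ and all coefficients other than $t_b$. Let $P^\circ$ be the law with
$t_b=0$. Changing $t_b$ only moves mass between the two outer intervals. Therefore
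\[
 \frac{dP_t}{dP^\circ}=\prod_{i=1}^n(1+t_bc_{b,i}\zeta_i),\qquad
 \zeta_i=\frac{\ell\,\Ind(Y_i>2\rho)}{P^\circ(Y_i>2\rho)}
 -\frac{\ell\,\Ind(Y_i<-2\rho)}{P^\circ(Y_i<-2\rho)} .
\]
Under $P^\circ$, the $\zeta_i$ are independent, centered and bounded by $C$. The
coefficient of $t_b^j$ in the product is
$\sum_{|I|=j}\prod_{i\in I}c_{b,i}\zeta_i$. Its terms are orthogonal, so its
$L_2(P^\circ)$ norm is at most $(C\|c_b\|)^j$. Suppose that $t_b$ is drawn from either of
two laws on $[-1,1]$ with the same first $q\ge0$ moments. For large $n$, the $L_1$
distance between the resulting mixtures is at most
\begin{equation}\label{swap}
 2\sum_{j>q}(C\|c_b\|)^j\le4(C\|c_b\|)^{q+1}.
\end{equation}

In each prior, replace the coefficients $t_b$, $b\ne g$, one at a time by independent
uniform variables on $[-1,1]$. Start with level $0$ and move upwards. When $b$ is
treated, the coefficients of all lower levels are already independent of everything
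else. So the conditional law of $t_b$ given all other coefficients is the measure of a
block, and the replacement leaves the joint law of the others unchanged. Thus
\eqref{swap} applies with $q=D$. There are at most $Cn^{d/s}$ bumps. By \eqref{cb} and
the choice of $D$, all replacements together change the mixture by at most
\[
 Cn^{d/s}n^{-\eta(D+1)}\le C\lambda^Jn^{-\eta}.
\]
After the replacements, the two priors differ only in $t_g$. Apply \eqref{swap} with
$b=g$ and $q=0$, and use \eqref{cb} with $k(g)=J$. This proves \eqref{tv}.

\paragraph{Step 6: conclusion.}
By the Hahn--Banach theorem, there is a linear functional $T$ with $|T|\le\N$ and
$T(g)=\N(g)$. By Step 3,
\[
 \int T(f_t)\,d\Pi^+-\int T(f_t)\,d\Pi^-=\lambda^{J+1}(t^+-t^-)T(g)
 \ge\lambda^{J+1}\Omega/2 .
\]
Let $\widehat f$ be any estimator, with maximal risk $R$. Let $\check f$ be an element of
the finite set $\{f_t:t\in\mathcal T\}$ nearest to $\widehat f$ in $\N$. For
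$t\in\mathcal T$, we have $|T(\check f)-T(f_t)|\le2\N(\widehat f-f_t)$. Also
$|T(\check f)|\le C\lambda\Omega$ by \eqref{range}. Using \eqref{tv}, we get
\[
 \lambda^{J+1}\Omega/2\le4R+\Bigl|\int T(\check f)\,d(P^+-P^-)\Bigr|
 \le4R+C\lambda^{J+1}n^{-\eta}\,\Omega .
\]
For large $n$, this gives
$R\ge\lambda^{J+1}\Omega/16=n^{-\epsilon/2}\Omega/16\ge n^{-\epsilon}\Omega$. \qed

\subsection{Proofs for the applications}

For a cube $B$, let $n_B$ be the number of design points in $B$, and let $\|\cdot\|_B$ be
the Euclidean norm over these points.

\begin{lemma}\label{Llocal}
For each $k$ there is a constant $C$ such that $\|g\|_B\le C(1+r^s\sqrt{n_B})$ for every
$g\in\G_k$ and every cube $B$ of side $r$.
\end{lemma}

\begin{proof}
This is clear for $k=0$. Assume it for $k$, and put $H=1+r^s\sqrt{n_B}$. Let
$g\in\G_k$, and let $P$ be its Taylor polynomial of degree $m$ at the center of $B$.
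Then $|g-P|\le Cr^s$ on $B$, so $\|P\|_B\le CH$.

Consider the orthogonal projection of $\R^{n_B}$ onto the vectors of values of
polynomials of degree at most $m$. Its diagonal entries $p_i$ satisfy $\sum p_i\le C$
and $|P(X_i)|\le\sqrt{p_i}\,\|P\|_B$. Hence
$\omega_i^{(k+1)}\le Cr^s+C\sqrt{p_i}\,H$ for $X_i\in B$, and
$\|\omega^{(k+1)}\|_B\le CH$. Every $g\in\G_{k+1}$ satisfies
$\|g\|_B\le1+\|\omega^{(k+1)}\|_B$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pgrid}]
Put $h=n^{-1/(2s+d)}$, so that $h^s=a_n$ and $nh^da_n^2=1$. For small $c$, the function
$ca_n\phi_{X_i,h}$ belongs to $\G_0$. Thus $\omega_i^{(1)}\ge ca_n$, which gives the
first inclusion.

Conversely, let $g\in\G_k$, and let $B\subset[0,1]^d$ be a cube of side $h$. Then $n_B$
is of order $a_n^{-2}$. By Lemma~\ref{Llocal}, the Taylor polynomial $P$ of $g$ at the
center of $B$ satisfies $\|P\|_B\le C$. The number of grid points along each side of $B$
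tends to infinity, so $\sup_B|P|\le C\|P\|_B/\sqrt{n_B}\le Ca_n$. Hence $|g|\le Ca_n$ on
$B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Ppoint}]
(i) Let $g\in\G_k$ with $g(x)\ne0$. We use the following consequence of
Lemma~\ref{Llocal}:
\begin{equation}\label{count}
 \text{if }|g|\ge t>0\text{ on a cube }B\text{ of side at most }Ct^{1/s},
 \text{ then }n_B\le C't^{-2}.
\end{equation}
To see this, split $B$ into boundedly many cubes $B'$ of side at most $ct^{1/s}$. For
small $c$, the lemma gives $t\sqrt{n_{B'}}\le C+t\sqrt{n_{B'}}/2$.

If $s\le1$, put $r=|g(x)|^{1/s}$ and $j=0$. If $d=1$, put
$r=\max_{0\le l\le m}|g^{(l)}(x)|^{1/(s-l)}$, and let $j$ attain the maximum. In both
cases $0<r\le1$. Apply Taylor's formula to $u\mapsto r^{-s}g(x+ru)$. It gives a constant
$c_0\in(0,1]$ such that
\[
 |g|\le Cr^s\quad\text{and}\quad|g^{(j)}|\ge r^{s-j}/2\qquad\text{on }I=B(x,c_0r).
\]
If $j=0$, then \eqref{count} with $t=r^s/2$ gives $\|g\|_I\le C$.

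Let $j\ge1$, so that $d=1$. By Rolle's theorem, $g$ takes each value at most $j$ times on
$I$. Hence $E_t=\{y\in I:t\le|g(y)|\le2t\}$ is a union of boundedly many intervals. If one
of them has length $h$, a finite difference of order $j$ gives $h^jr^{s-j}\le Ct$. When
$E_t$ is not empty we have $t\le Cr^s$, and so $h\le Ct^{1/s}$. By \eqref{count}, the
design points in $E_t$ contribute at most $C$ to $\|g\|_I^2$. The points with
$|g_i|\le n^{-1/2}$ contribute at most one. Summing over dyadic $t$ gives
$\|g\|_I^2\le C\log n$.

In all cases, Lemma~\ref{Lholder}(a) shows that
$\phi_{x,c_0r}\,g\in C\sqrt{\log n}\;\G_0$. This function has the value $g(x)$ at $x$,
which proves (i).

(ii) We display only the first two coordinates and set the others to zero. Put
$a=n^{-s/(2s+1)}$, so that $na^2=\Delta^{-(2\beta-1)}$ and $a\le\Delta$. The design
consists of the points $(2i/n,0)$ and $(2i/n,a)$ for $1\le i\le n/2$. Let
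$x=(1/2,\Delta)$.

With $h=a^{1/s}$, we have $nha^2=1$. So $ca\phi_{X_i,h}\in\G_0$ and
$\omega_i^{(1)}\ge ca$. A small constant multiple of $y\mapsto y_2\phi(y/2)$ then lies in
$\Sigma$ and is bounded by $\omega^{(1)}$ on the design. Hence $\Omega_1(x)\ge c\Delta$.

For the upper bound, let $q$ be H\"older of order $\gamma\le1$ on $[0,1]$ with a bounded
constant, and suppose that $\sum_iq(2i/n)^2\le E$. Averaging over an interval of length
$r\in[4/n,1]$ gives
\[
 \sup|q|\le C\{r^\gamma+(E/(nr))^{1/2}\}.
\]
Let $g\in\G_0$. First take $q(u)=g(u,0)$, with $\gamma=1$, $E=1$ and $r=n^{-1/3}$. This
gives $|g(u,0)|\le Cn^{-1/3}\le C\Delta^\beta$. Next take
$q(u)=\{g(u,a)-g(u,0)\}/a$, with $\gamma=\beta-1$, $E=2a^{-2}$ and $r=\Delta$. This gives
$|q|\le C\Delta^{\beta-1}$. Since $|\partial_2g(u,0)-q(u)|\le Ca^{\beta-1}$, Taylor's
formula yields
\begin{equation}\label{extrap}
 |g(u,\Delta)|\le C\Delta^\beta\qquad\text{for all }u\in[0,1].
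\end{equation}
In particular, $\Omega_0(x)\le C\Delta^\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pthree}]
Take the preceding design with $s=2$, so that $a=n^{-2/5}$, $h=n^{-1/5}$ and
$\Delta=n^{-1/15}$. Add $n'=\lceil\Delta^{-4}\rceil$ equally spaced points on
$[0,1]\times\{\Delta\}$. Let $T(f)$ be the average of $f$ over these new points.

Adding points can only shrink $\G_0$. So \eqref{extrap} gives
$\omega^{(1)}\le C\Delta^2$ on the third line. Therefore
\[
 \Omega_1(|T|)\le C\Delta^2+(n')^{-1/2}\le Cn^{-2/15}.
\]
On the first two lines we still have $\omega^{(1)}\ge ca$, because the functions
$\phi_{X_i,h}$ used above vanish on the third line.

Put $r=\Delta^{2/3}$, so that $\Delta\le r/2$ for large $n$. For a point $(u,\Delta)$ of
the third line, consider $b(y)=c\,r\,y_2\,\phi_{(u,0),r}(y)$. For small $c$, it lies in
$\Sigma$ and is bounded by $\omega^{(1)}$ on the first two lines. Its sum of squares over
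the third line is at most $Cc^2n'r^3\Delta^2\le1$. Hence $b\in\G_1$, and
$\omega^{(2)}\ge cr\Delta$ on the third line.

It follows that a small constant multiple of $y\mapsto r\,y_2\,\phi(y/2)$ belongs to
$\G_2$. Thus $\Omega_2(|T|)\ge cr\Delta=cn^{-1/9}$.
\end{proof}

\end{document}
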